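# Maximum Selection with Adversarial Comparators in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting the maximum of $n$ numbers when an adaptive adversary decides every comparison between numbers at most 1 apart. Acharya, Falahatgar, Jafarpour, Orlitsky, and Suresh showed that $O(n\log(1/\epsilon))$ comparisons find a number within 2 of the maximum with probability $1-\epsilon$. Their algorithm takes $O(\log n\log(1/\epsilon))$ rounds of interaction. We obtain the same guarantees in $\log\log n+\log(1/\epsilon)+10$ rounds. A doubly logarithmic number of rounds was previously known only for approximation 3. We also prove that both terms are needed when $\epsilon\ge 1/\sqrt{\log n}$, the second up to a constant factor.

We then determine the trade-off between rounds and comparisons. If $3^{-s-1}<\epsilon<3^{-s}$ and $r\ge 2s+1$ are fixed, the optimal number of comparisons in $r$ rounds is
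$$n^{1+1/(3^s2^{r-2s}-1)},$$
up to a factor $O(\log n)$. Thus the exponent of $n$ jumps when the error probability crosses a power of $1/3$. Against a non-adaptive adversary it does not.

## 1 Introduction

### 1.1 General background and motivation

Many procedures select the best of several candidates through pairwise tests that are reliable only when the two candidates differ substantially. Ajtai, Feldman, Hassidim, and Nelson [2] modeled such a test by a comparator that may answer arbitrarily on close inputs. Acharya et al. [1] applied the model to density estimation, where the Scheffé test behaves in this way.

The maximum cannot be found exactly in this model. If the values $0,1,2$ beat one another cyclically, no algorithm can tell them apart. An additive error of 2 is therefore the best possible guarantee. The main theorem of [1] achieves it with a linear number of comparisons, even when the comparator adapts to the algorithm.

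### 1.2 Selection in rounds

Comparisons are often made in batches, and waiting for a batch can cost more than the comparisons in it. Valiant [8] introduced the study of comparison problems in rounds. Gopi et al. [3] brought it to adversarial comparators, motivated by locally private hypothesis selection, where each round is a new interaction with the users. Their algorithm needs exponentially fewer rounds than that of [1], but its additive error is 3.

We show that the optimal error 2 is also attainable in very few rounds, and we determine its cost.

### 1.3 Organization

Section 2 defines the model and Section 3 states the results. Section 4 collects elementary facts and treats the non-adaptive adversary. Section 5 gives the algorithms for the adaptive adversary, and Section 6 proves the lower bounds.

## 2 Notations and Preliminaries

Let $\mathcal X$ be a set of $n\ge3$ items with fixed, unknown real values. We write $x$ for both an item and its value, and fix an item $x^*$ of maximum value. A *query* is a pair of items, and its answer names a winner. The answer must be *legal*: the loser's value exceeds the winner's by at most 1.

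An *$r$-round algorithm* submits at most $r$ sets of queries, choosing each after the earlier ones are answered. We use the two adversaries of [1].

- A *non-adaptive* adversary fixes all answers in advance.
- An *adaptive* adversary knows the values, the algorithm, and all queries submitted so far, including the entire current round.

Our algorithms do not need repeated queries to be answered consistently. Requiring consistency would not affect the lower bounds, since an algorithm would then never need to repeat a query.

An item $x$ is a *$t$-approximation* if $x\ge x^*-t$. For a randomized algorithm $\mathcal A$, let $\mathcal E_n^{\mathcal A}(t)$ be the probability that its output is not a $t$-approximation, and let $q_n^{\mathcal A}$ be its expected number of queries. Both are maximized over inputs and adaptive adversaries. Logarithms are binary, and
$$\tau=\tau(r,s)=3^s\,2^{r-2s}.$$

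## 3 Previous and new results

Ajtai et al. [2] gave a randomized 3-approximation with $O(n)$ queries. The algorithm COMB of [1] gives a 2-approximation with error probability $\epsilon$ and $O(n\log\frac1\epsilon)$ queries. It has $O(\log n)$ phases, each using $O(\log\frac1\epsilon)$ successive pivots.

Gopi et al. [3] gave an $r$-round 3-approximation with error probability $1/10$ and $O(r\,n^{1+1/(2^r-1)})$ queries. They also proved a lower bound of $\Omega(3^{-r}n^{1+1/(2^r-1)})$, valid even for the non-adaptive adversary. Pour, Ashtiani, and Asoodeh [6] improved the resulting factor for hypothesis selection by a minimum-distance step, which uses more than comparison outcomes. Trevisan [7] studied sorting and general selection in rounds, with larger additive errors.

**Theorem 1.** *The following hold for 2-approximation with error probability at most $\epsilon$ against the adaptive adversary.*

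*(a) For every $0<\epsilon\le\frac12$, there is an algorithm that always uses $O(n\log\frac1\epsilon)$ queries and at most $\log\log n+\log\frac1\epsilon+10$ rounds.*

*(b) For $1/\sqrt{\log n}\le\epsilon\le\frac14$, every algorithm with $O(n\log\frac1\epsilon)$ expected queries needs $\log\log n+\frac14\log\frac1\epsilon-O(1)$ rounds.*

*(c) Fix integers $s\ge0$ and $r\ge2s+1$, and fix $3^{-s-1}<\epsilon<3^{-s}$. The optimal query complexity in $r$ rounds is $\Omega(n^{1+1/(\tau-1)})$ and $O(n^{1+1/(\tau-1)}\log n)$.*

*The lower bounds hold for $t$-approximation for every $t<3$.*

| result | approximation | error probability | rounds | queries |
|---|---|---|---|---|
| COMB [1] | 2 | $\epsilon$ | $O(\log n\log\frac1\epsilon)$ | $O(n\log\frac1\epsilon)$ |
| Gopi et al. [3] | 3 | $1/10$ | $r$ | $O(r\,n^{1+1/(2^r-1)})$ |
| Theorem 1(a) | 2 | $\epsilon$ | $\log\log n+\log\frac1\epsilon+10$ | $O(n\log\frac1\epsilon)$ |
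| Theorem 1(c) | 2 | in $(3^{-s-1},3^{-s})$ | $r\ge2s+1$ | $\tilde\Theta(n^{1+1/(\tau-1)})$ |

*Table 1: Maximum selection against the adaptive adversary*

For example, three rounds need $\tilde\Theta(n^{8/7})$ queries at error probability $0.4$, and $\tilde\Theta(n^{6/5})$ at error probability $0.3$. Five rounds at error probability $1/10$ need $\tilde\Theta(n^{18/17})$ queries. In the latter case $O(n^{32/31})$ suffice if we accept a 3-approximation [3], or if the adversary is non-adaptive (Lemma 3).

We do not determine the exponent when $r\le2s$ or when $\epsilon$ is exactly a power of $1/3$.

## 4 Simple results

### 4.1 Sound sets

Let $\mathcal X^*=\{x:x\ge x^*-1\}$, and call $x$ *bad* if $x<x^*-2$. Then $x^*$ can lose only to items of $\mathcal X^*$, while a bad item loses to every item of $\mathcal X^*$. Call a nonempty set *sound* if it contains $x^*$ or contains no bad item. Our algorithms shrink a sound set until a complete tournament is affordable. The next lemma is standard [1, 2].

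**Lemma 2.** *In a complete tournament on a sound set, an item with the fewest losses is not bad. In any complete tournament, at most $2\ell+1$ items have at most $\ell$ losses.*

*Proof.* If a bad item is present, so is $x^*$. The bad item loses to $x^*$ and to everything that beats $x^*$, so it has more losses. For the second claim, any $u$ items have on average $(u-1)/2$ losses among themselves. ∎

### 4.2 The non-adaptive adversary

Against a non-adaptive adversary, many steps of the quick-select algorithm of [1] can be run in one round. This attains the exponent in the lower bound of [3] for every fixed error probability.

**Lemma 3.** *Against the non-adaptive adversary, $r$ rounds and $O(r^2\epsilon^{-1}n^{1+1/(2^r-1)})$ queries give a 2-approximation with error probability at most $\epsilon$.*

*Proof.* Let $\Lambda=3r/\epsilon$ and $Q=\Lambda n^{1+1/(2^r-1)}$. Start from $S=\mathcal X$, and in each round put $m=|S|$ and $k=\lceil Q/m\rceil$. If $m\le k$, finish with a complete tournament. Otherwise compare $k$ independent uniform pivots from $S$ with all of $S$.

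Set $V=S$ and process the pivots in order. If a pivot lies in $V$, replace $V$ by its items that beat the pivot, or by the pivot alone if there are none. This preserves soundness, since only a pivot in $\mathcal X^*$ can remove $x^*$, and such a pivot removes all bad items.

Let $y=|V|-1$. The answers are fixed, so a uniform pivot from $V$ at least halves $y$ in expectation. One step therefore gives $\mathbb Ey'\le\mathbb Ey-(\mathbb Ey)^2/(2m)$. After $k$ steps, $\mathbb Ey\le2m/k$ and $\mathbb E|V|\le3m/k$.

If $|V|>\Lambda m/k$, which has probability at most $\epsilon/r$, stop with any output. Otherwise set $S=V$, which at least squares $\phi=Q/(\Lambda|S|)$. After $r-1$ rounds, $\phi\ge\sqrt{Q/\Lambda}$ and hence $m\le k$. Each round costs $O(Q)$ queries. ∎

## 5 Algorithms

An adaptive adversary can recognize the pivots and make them eliminate almost nothing. As in [1, 2], we use a dichotomy: either a random sample meets $\mathcal X^*$, or $x^*$ rarely loses. As in [3, 8], we use tournaments of rapidly growing size. The new ingredient is a way to use all the pivots of a round at once. Every round either shrinks the set quickly or offers three disjoint sound sets, at most one of which contains a bad item.

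### 5.1 A single round

> **PROBE** – Subroutine for both algorithms
>
> **input:** a set $S$ of size $m$, an integer $k<m$
>
> 1. Draw $2k$ independent uniform pivots from $S$, and compare each with all of $S$.
> 2. Independently, partition $S$ at random into $g=\lceil m/k\rceil$ *pools* whose sizes differ by at most one. Compare all pairs within each pool.
>
> **output:** for each $v\in S$, the set $L(v)$ of pivots that beat $v$, and the number $W(v)$ of losses of $v$ in its pool

This is one round with at most $3km$ queries. The pools have size at most $k$, and $g\le2m/k$.

A *class* is a set $\{v:L(v)=L\}$, where $L$ is minimal under inclusion among the sets $L(v)$. The round is *plain* if some $L(v)$ is empty, in which case there is a single class. Otherwise the round is a *split*. In the next three lemmas, $S$ is sound.

**Lemma 4.** *A class that contains a bad item also contains $x^*$. Hence all classes are sound, and at most one contains a bad item. A split has at least three classes.*

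*Proof.* Let $P$ be the set of pivots. If $c\in S$ is bad, then $x^*\in S$ and
$$L(x^*)\subseteq P\cap\mathcal X^*\subseteq L(c).$$
If $L(c)$ is minimal, these sets are equal.

In a split, take a minimal $L$ and $p\in L$. Then take a minimal $L'\subseteq L(p)$ and $p'\in L'$, and finally a minimal $L''\subseteq L(p')$. We have $p\notin L'$ and $p'\notin L''$. Also $p\notin L''$, because $p'$ beats $p$. So the three sets are distinct. ∎

The last argument adapts the classical proof that a tournament with no undefeated player has three kings; see [5].

After a plain round with class $V$, let $\mathrm{CUT}(V,\ell)=\{v\in V:W(v)<\ell\}$. If this set is empty, take instead any single item of $V$.

**Lemma 5.** *For an integer $\ell\ge1$, $|\mathrm{CUT}(V,\ell)|\le4\ell m/k$. The probability that the round is plain and this set is unsound is at most $2^{-\ell}$.*

*Proof.* By Lemma 2, each pool contributes at most $2\ell-1$ items.

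If the set is unsound, then $V$ contains a bad item, so no pivot is in $\mathcal X^*$. Moreover $x^*\in V$ and $W(x^*)\ge\ell$, so the pool of $x^*$ contains $\ell$ other items of $\mathcal X^*$. These two events do not depend on the answers and are independent. With $\alpha=|S\cap\mathcal X^*|/m$, their joint probability is at most
$$e^{-2k\alpha}\frac{(k\alpha)^\ell}{\ell!}=2^{-\ell}e^{-2k\alpha}\frac{(2k\alpha)^\ell}{\ell!}\le2^{-\ell}.\qquad∎$$

After a split, a random threshold shrinks any class to size roughly $m/\sqrt k$.

> **TRIM** – Shrinking a class after a split
>
> **input:** a class $V$, a parameter $0<\delta\le\frac12$
>
> 1. Let $w=1+\sqrt{2k\ln(2n/\delta)}$, $J=\lceil1/\delta\rceil$, $B=g(2(J+1)w+1)$, and $\mu=\min_{v\in V}W(v)$.
> 2. Draw $j$ uniformly from $\{1,\dots,J\}$, and let $V'=\{v\in V:W(v)\le\mu+jw\}$.
>
> **output:** $V'$ if $|V'|\le B/\delta$, and otherwise one uniformly random item of $V'$

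**Lemma 6.** *The output of TRIM has size $O\big(\delta^{-2}m\sqrt{\log(n/\delta)/k}\big)$. The probability that the round is a split and this output is unsound is at most $3\delta$.*

*Proof.* The size bound is immediate. Let $a_i$ be the number of items of $\mathcal X^*$ in pool $i$. Hoeffding's inequality for sampling without replacement [4] gives $\Pr(|a_i-\mathbb Ea_i|>u)\le2e^{-2u^2/k}$, and the means differ by at most 1. So with probability at least $1-\delta$, all $a_i$ lie in one interval $[a,a+w]$.

Assume this, and assume that $V$ contains a bad item, as otherwise there is nothing to prove. Then $x^*\in V$ and $\mu\le W(x^*)\le a+w$. Every bad item $c$ satisfies
$$W(c)\ge a+(\text{number of bad items in its pool that beat }c).$$
Thus $V'$ is unsound only if $a\le\mu+jw<a+w$, which holds for at most one $j$.

Furthermore, a bad item of $V'$ loses to at most $(J+1)w$ bad items of its pool. By Lemma 2, $V'$ has at most $B$ bad items. If $|V'|>B/\delta$, a random item of $V'$ is therefore bad with probability at most $\delta$. ∎

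### 5.2 A linear number of queries

The first algorithm follows a random class at each split. After enough splits it is unlikely that any bad item remains, and the algorithm stops.

> **FEW** – Linear selection in few rounds
>
> **input:** $\mathcal X$, $\epsilon$
>
> Set $S=\mathcal X$. For $i=1,2,\dots$:
>
> 1. Let $\ell=\lceil\log(4i^2/\epsilon)\rceil$, $\phi_i=n/(i^2|S|)$, and $k=8\ell\lceil\phi_i\rceil$.
> 2. If $|S|\le k$, **output** an item with the fewest losses in a complete tournament on $S$.
> 3. Run PROBE$(S,k)$. If the round is plain, with class $V$, set $S=\mathrm{CUT}(V,\ell)$. Otherwise replace $S$ by a class chosen uniformly among those of size at most $|S|/2$.
> 4. If $\lceil\log(2/\epsilon)\rceil$ splits have occurred, **output** any item of $S$.

**Theorem 7.** *For $\epsilon\le\frac12$, FEW has $\mathcal E_n^{\mathrm{FEW}}(2)\le\epsilon$. It always uses $O(n\log\frac1\epsilon)$ queries and at most $\log\log n+\log\frac1\epsilon+10$ rounds.*

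*Proof.* A split divides $|S|$ by at least 2, and a plain round divides it by at least $2\lceil\phi_i\rceil$. Round $i$ therefore costs at most
$$3k|S|\le24\,\ell\,(n/i^2+n2^{1-i})$$
queries. These costs sum to $O(n\log\frac1\epsilon)$.

We have $\phi_8\ge2^7/8^2=2$. For $i\ge8$ we have $2i^2\ge(i+1)^2$, so a split gives $\phi_{i+1}\ge\phi_i$ and a plain round gives $\phi_{i+1}\ge\phi_i^2$. Since $\phi_i<n$, fewer than $\log\log n$ plain rounds occur after round 7. Adding the splits and the final tournament gives the bound on rounds.

By Lemmas 4 and 5, $S$ ever becomes unsound with probability at most $\sum_i\epsilon/(4i^2)<\epsilon/2$. If it stays sound, the output is bad only if a bad item survives all $\lceil\log(2/\epsilon)\rceil$ splits. At each split at least two classes are eligible, and at most one contains a bad item. So this has probability at most $\epsilon/2$. ∎

### 5.3 A prescribed number of rounds

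The second algorithm trims the chosen class and stops at split number $s+1$.

> **FIXED** – Selection in $r$ rounds
>
> **input:** $\mathcal X$, integers $0\le s<r$, a parameter $0<\gamma\le1$
>
> Let $\delta=\gamma/(3r)$, $\Lambda=C\delta^{-4}\log(n/\delta)$ for a large constant $C$, and $Q=\Lambda n^{1+1/(\tau-1)}$. Set $S=\mathcal X$ and repeat:
>
> 1. Let $k=\lceil Q/|S|\rceil$. If $|S|\le k$, **output** an item with the fewest losses in a complete tournament on $S$.
> 2. Run PROBE$(S,k)$ and choose a class $V$ uniformly.
> 3. If the round is plain, set $S=\mathrm{CUT}(V,\lceil\log\frac1\delta\rceil)$. Otherwise set $S=\mathrm{TRIM}(V,\delta)$.
> 4. If $s+1$ splits have occurred, **output** any item of $S$.

**Theorem 8.** *FIXED uses at most $r$ rounds and $6rQ$ queries, and $\mathcal E_n^{\mathrm{FIXED}}(2)\le3^{-s-1}+\gamma$.*

*Proof.* Each round costs at most $3k|S|\le6Q$ queries. Let $\phi=Q/(\Lambda|S|)$, so that $k\ge\Lambda\phi$. By Lemmas 5 and 6, for large $C$ a plain round raises $\phi$ to at least $\phi^2$, and a split raises it to at least $\phi^{3/2}$.

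If round $r$ is reached, at most $s$ splits have occurred. Initially $\phi=n^{1/(\tau-1)}$, and $2^{r-1-s}(3/2)^s=\tau/2$. So in round $r$ we have $\phi\ge\sqrt{Q/\Lambda}$. Then $|S|\le\sqrt Q$, so $|S|\le k$ and the algorithm stops.

Soundness is lost with probability at most $3r\delta=\gamma$. While $S$ is sound, each split leaves a bad item with probability at most $1/3$, by Lemma 4. This contributes at most $3^{-s-1}$. ∎

Theorems 7 and 8 give the upper bounds in Theorem 1.

## 6 Lower bounds

We show that the adversary can force the slowdown of Theorem 8 on every algorithm. Suppose that $N$ candidates remain and that the algorithm has about $k$ queries per candidate in each round.

The adversary maintains three indistinguishable scenarios. In each, the first round hides the maximum among about $N/\sqrt k$ items, most of them bad. About $\sqrt k$ of these items are compared with the maximum, and the adversary selects those to have value $x^*-1$. This selection is concealed by the natural fluctuation in a sample of size $k$.

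The second round leaves about $N/k^2$ candidates, on which the construction restarts. Two rounds thus raise $k$ only to $k^3$, instead of $k^4$, at the price of a factor 3 in the error probability.

### 6.1 An auxiliary game

To make the construction recursive, we use a game that demands more of the adversary. Fix a budget of $Q$ queries per round. All values lie in $\{0,1,2,3\}$, and only $x^*$ has value 3. Every answer must be legal and must carry one of two *tags*, which must be true:

- *safe:* the loser is not $x^*$;
- *close:* the two values differ by at most 2.

**Observation.** Raising values from 0 to 1 keeps all answers legal and all tags true.

An *$(N,b)$-board* is a finite set of items with the following public data.

- Each item has a *color* in $\mathbb Z_3$ and is either *open* or *closed*.
- The set $X_j$ of closed items of color $j$ satisfies $N\le|X_j|\le Q$.
- Each open item has a *kind* in $\{1,2,3,4\}$.
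- A graph $F$ on the closed items has at most $bQ$ edges.

In the *level-$s$ game*, a secret $\sigma\in\mathbb Z_3$ is drawn uniformly, $x^*$ is drawn uniformly from $X_\sigma$, and the other closed items receive independent uniform kinds. For $s\ge1$, an item other than $x^*$ with color $j$ has the following value and *group*.

| kind | value if $j=\sigma$ | if $j=\sigma+1$ | if $j=\sigma+2$ | group |
|---|---|---|---|---|
| 1 | 2 | 0 | 1 | $U_j$ |
| 2 | 0 | 1 | 2 | $U_{j+1}$ |
| 3 | 1 | 0 | 1 | $T$ |
| 4 | 0 | 0 | 1 | $T$ |

For $s=0$, all items other than $x^*$ have value 0 and group $T$.

The groups $U_\sigma,U_{\sigma+1},U_{\sigma+2}$ have values $2,0,1$, and values in $T$ are at most 1. The following rule is therefore legal, with tag safe, for every $\sigma$.

> **(R)** $U_i$ beats $U_{i+1}$ and $T$. Within a group, the smaller index wins.

After $r$ rounds, the algorithm either *passes*, with loss $3^{-s}$, or names an item $v$ and a list $Y$. The list must be a union of at most $b$ cliques of $F$. The loss is then 1 if $v$ has value 0 and $x^*\notin Y$, and is 0 otherwise.

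Let $\beta_s(r,N,b)$ be the least $\beta\ge0$ such that, on every $(N,b)$-board, some randomized adaptive adversary forces expected loss at least $3^{-s}-\beta$ on every algorithm.

### 6.2 Level zero

The base case is a version of the independent-set argument of Valiant [8], with the same exponent as the lower bound of [3].

**Lemma 9.** *If $r\ge1$, $0<\delta<1$, and $\big(48(b+1)\delta^{-2}Q/N\big)^{2^r}\le Q$, then $\beta_0(r,N,b)\le2\delta$.*

*Proof.* Condition on $\sigma$ and put $S_0=X_\sigma$. In round $i$, consider the graph on $S_{i-1}$ formed by $F$ and the current queries. By Turán's theorem, any $u\le Q$ of its vertices contain an independent set of size at least $u^2/(3(b+1)Q)$.

Remove such sets, by a rule not depending on $x^*$, until fewer than $\delta2^{-i}|S_{i-1}|$ vertices remain. Let $S_i$ be the removed set containing $x^*$. Its items beat all other items, and the remaining queries are answered by index, always with tag safe. If $x^*$ is in no removed set, the adversary answers truthfully from then on. This has total probability at most $\delta$.

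The numbers $y_i=3(b+1)\delta^{-2}4^{i+2}Q/|S_i|$ satisfy $y_i\le y_{i-1}^2$. Hence $y_r\le Q$, which gives $|S_r|\ge(b+1)/\delta$.

Given the sets $S_i$ and all answers, $x^*$ is uniform in $S_r$. Since $S_r$ is independent in $F$, it meets $Y\cup\{v\}$ in at most $b+1$ items. So the expected loss is at least $1-2\delta$. ∎

### 6.3 Two rounds for one level

**Lemma 10.** *Let $s,r\ge1$, $0<\delta\le1/400$, $N\le Q$, and $N'=\delta^8N^3/Q^2\ge1$. Then*
$$\beta_s(r+2,N,b)\le\beta_{s-1}(r,N',b+2)+O(\sqrt\delta),$$
*with an absolute implied constant.*

*Proof.* Fix an $(N,b)$-board, and set
$$d=\Big\lceil\sqrt{Q/(\delta N)}\Big\rceil,\qquad k=d^2,\qquad\theta=\delta/d,\qquad p=\delta^2/k^2.$$
Then $Q/(\delta N)\le k\le4Q/(\delta N)$. Step 1 describes a random experiment that depends on the first-round queries. Step 2 shows that an adversary can carry it out although the values are fixed beforehand.

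**Step 1: the hidden structure.** The following is done independently for each color $j$. Every item of $X_j$ receives a *local value* and a group, which may be a new group $D_j$.

To *place* an item with a rate $\vartheta\le\frac14$ and a law $\nu$ on $\{0,1,2\}$ means to draw its group and local value from this table.

| group | local value 0 | local value 1 | local value 2 |
|---|---|---|---|
| $D_j$ | $\vartheta\nu_0$ | $\vartheta\nu_1$ | $\vartheta\nu_2$ |
| $U_{j+1}$ | $\frac14-\vartheta$ | 0 | 0 |
| $U_j$ | 0 | 0 | $\frac14-\vartheta\nu_2$ |
| $T$ | $\frac14+\vartheta(1-\nu_0)$ | $\frac14-\vartheta\nu_1$ | 0 |

The column sums are always $(\frac12,\frac14,\frac14)$. The row sums are
$$\big(\vartheta,\ \tfrac14-\vartheta,\ \tfrac14-\vartheta\nu_2,\ \tfrac12+\vartheta\nu_2\big).\tag{1}$$

Call an item of $X_j$ *low* if it occurs in at most $k$ first-round queries. Let $H$ be the graph of first-round queries on the low items. Distances refer to $H$.

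Choose a *champion* $x=x_j$ uniformly from $X_j$. Put it in $D_j$ with local value 3, and give it a uniform *inner color* $\sigma'\in\mathbb Z_3$. Mark $x$, and mark each other low item independently with probability $p$. A *seed* is a marked low item with no other marked item within distance 2.

If $x$ is not a seed, color $j$ *fails*, and all its other items are placed with rate 0. Otherwise they are placed in four stages.

1. The other seeds are placed with rate $\frac14$. A seed in $D_j$, including $x$, is a *core*. Each core other than $x$ has an independent *label*, made of three independent parts: a uniform inner color, a uniform kind, and a ticket that is A, B, or blank with probabilities $\delta,\delta,1-2\delta$. Its *nominal value* is the value of that color and kind in the level-$(s-1)$ game with secret $\sigma'$. Its local value is the nominal value for ticket A, is 1 for ticket B, and is 0 for a blank ticket. This defines $\nu$, which does not depend on $\sigma'$. The nominal value of $x$ is 3.
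2. The neighbors of $x$ are placed with rate $\theta$ and with $\nu$ concentrated on 2.
3. The remaining low items are placed with rate $\theta$. Here $\nu$ is concentrated on 1 if the item has a neighbor that entered $D_j$ with positive local value in stage 1 or 2. Otherwise it is concentrated on 0.
4. The items that are not low are placed with rate 0.

The *cluster* of a core consists of the core and its neighbors in $D_j$, which are its *satellites*. Clusters are disjoint. The construction has the following properties.

- A non-core item of $D_j$ has local value 2 exactly when it is a satellite of $x$.
- If a core has positive local value, so does its whole cluster.
- Any other item of $D_j$ with positive local value is within distance 2 of $x$.
- Items of $D_j$ adjacent in $H$ have local values differing by at most 1.

**Step 2: the true values.** Draw $\sigma$ uniformly, independently of Step 1. Closed items of color $\sigma$ take their local values. For $j\ne\sigma$, a closed item of color $j$ takes the value of kind 2 if it lies in $D_j\cup U_{j+1}$, and the common value of the other three kinds otherwise. Open items keep the values and groups of their kinds.

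By the column sums, the values of color $\sigma$ have exactly the law required by the game. By (1), each non-champion of color $j$ lands in $D_j\cup U_{j+1}$ independently with probability $\frac14$. Hence the joint law of $\sigma$ and the values *does not depend on the queries*.

This law differs from that of the game only in that one uniform item of each color $j\ne\sigma$ is forced to have the value of kind 2. For $m=|X_j|$, the likelihood ratio of this change is $4Z/m$ with $Z\sim\mathrm{Bin}(m,\frac14)$. Its total variation cost is at most $\frac12\sqrt{3/m}=O(\delta)$, since $m\ge N\ge\delta^{-8}$.

Given $\sigma$, the values, and the first-round queries, the adversary samples Step 1 from its conditional law. If the conditioning event has probability zero, it answers truthfully throughout. Up to total variation $O(\delta)$, we may thus analyze the experiment as described.

The groups $U_i$ still have their stated values, and values in $T$ are at most 1. All of $D_{\sigma+1}$ has value 1, and all of $D_{\sigma+2}$ has value 2. Queries that are not inside a single $D_j$ are answered in every round by (R) and the following rules.

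- $U_j$ beats $D_j$, and $D_j$ beats $D_{j+1}$, with tag close.
- $D_j$ beats $U_{j+1}$, $U_{j+2}$, and $T$, with tag safe.

These answers and tags are valid for all three choices of $\sigma$.

Inside $D_j$ we will give answers and tags that are valid for the local values. They are then valid for the true values, because $D_j$ has constant true value when $j\ne\sigma$. No answer refers to $\sigma$, so $\sigma$ is independent of the whole interaction.

**Step 3: the answers inside $D_j$.** Once color $j$ has failed, the larger local value wins, with tag safe. Suppose it has not failed.

*Round 1.* Answer by index, with tag close. This is valid by the last property in Step 1.

*The inner board.* After seeing the second-round queries, the adversary builds a smaller board. An item of $D_j$ is *crowded* if it has more than $d$ neighbors in $D_j$. Let $\Gamma$ be the graph on the cores whose clusters have no crowded item, with two cores adjacent if a second-round query joins their clusters. A core is *light* if it is a vertex of $\Gamma$ of degree at most $k$. It is *flagged* if it is light and adjacent to $x$ in $\Gamma$.

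The champion is *retained*. A flagged core of nominal value 0 is retained if and only if its ticket is B. Any other core is retained if and only if its ticket is A. Consequently:

- Each core other than $x$ is retained independently with probability $\delta$, whatever its flag, inner color, and kind.
- A retained core has local value equal to its nominal value, except that 0 is raised to 1 if it is flagged.
- An unretained core has local value 1 if its ticket is B, and 0 otherwise.

A retained core is *closed* if it is light and is compared with no other core in round 2. The other retained cores are *open*.

Let $F'$ be the restriction of $F$ to the closed cores, together with *new edges* between closed cores that are within distance 4 in $H$ or have a common light neighbor in $\Gamma$. Put $m=|X_j|$ and
$$M=\frac{mp\delta}{12}\ge\frac{\delta^5N^3}{192\,Q^2}\ge\frac{2N'}{\delta^2}.\tag{2}$$

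Call the outcome *regular* if there are at most $Q$ new edges and at least $(1-\sqrt\delta)M$ closed cores of each inner color. Color $j$ fails unless the outcome is regular and $x$ is closed. If it does not fail, the retained cores and $F'$ form an $(N',b+2)$-board. The *inner game* is the level-$(s-1)$ game on this board, played with the nominal values.

*Round 2.* Call the satellites of closed cores *active*. The champion does not lose in this round, so every tag is safe.

1. Two open cores are compared by applying (R) to their inner groups. This is legal by the Observation.
2. A closed core wins all its queries, and two active satellites are compared by index. The loser is not a core. If it has local value 2, it is a satellite of $x$. The winner then lies in the cluster of $x$ or of a retained flagged core, and has positive local value.
3. Against an active satellite whose core has inner color $\kappa$, an open core wins exactly when its inner group is $U_\kappa$ or $U_{\kappa+2}$. If it beats a satellite of local value 2, then $\kappa=\sigma'$, so its nominal value is positive. If it has local value 2 and loses, then $\kappa=\sigma'+2$. All kinds of that color have positive value, so the satellite does too.
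4. Items that are neither retained cores nor active satellites have local value at most 1. They lose to the items above, and are compared by index among themselves.

*Later rounds.* Items outside the clusters of retained cores have local value at most 1. They lose to items inside these clusters, and are compared by index among themselves. Within a cluster, the core beats its satellites, and satellites are compared by index. All these tags are safe.

A query between the clusters of two retained cores is sent, as a query on the cores, to an optimal adversary for the inner game. Suppose it answers that $y$ beats $y'$.

- If its tag is safe, the member of the cluster of $y$ wins, with tag safe. Since $y'\ne x$, the loser has local value above 1 only if it is $y'$ and has nominal value 2. In that case the whole cluster of $y$ has positive local value.
- If its tag is close, a query on the two cores gets the same answer and tag. Otherwise a core beats a satellite, and two satellites are compared by index, with tag safe. If the losing satellite has local value 2, its core is $x$. The inner tag then shows that the other cluster has positive local value.

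Thus all answers are legal and all tags are true.

**Step 4: the inner game has the correct distribution.** Fix the algorithm's coins and all randomness of the other two colors. If $x$ is a seed, the second-round queries are then a function of the groups of the items of $X_j$. Let $\omega$ record the marks, the groups, the retained cores, and their inner colors.

*Claim.* Up to total variation $O(\sqrt\delta)$, color $j$ does not fail and, given $\omega$ and the kinds of the open cores, the champion and the remaining kinds are distributed as in the inner game.

Given $x$ and the marks, the groups are independent, with laws (1). First replace the group law of each neighbor of $x$ by the one with $\nu_2=0$. The $\chi^2$-divergence is $6\theta^2$ per neighbor, so the total Kullback–Leibler divergence is at most $6k\theta^2=6\delta^2$. By Pinsker's inequality, the replacement costs $O(\delta)$ in total variation.

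Now let $P_0$ be the law of $\omega$ in the corresponding experiment with no champion. In it, every low item is marked with probability $p$. Seeds get groups as in stage 1, other low items as in stage 3, and the rest as in stage 4. Every core is retained with probability $\delta$ and has a uniform inner color. The second-round queries are the same function of the groups as before.

We show that $P_0(\text{regular})\ge1-O(\sqrt\delta)$. Unmarking a seed changes no other item's status as a seed. Unmarking two given cores is therefore an injection on outcomes that preserves the groups, and it shows that for distinct $y,y'$,
$$P_0(y,y'\text{ are cores}\mid\text{groups})\le\Big(\frac{p/4}{(1-p)\theta}\Big)^2\le(p/\theta)^2.\tag{3}$$
Also $Q(p/\theta)^2\le\delta mp$, because $Q\le\delta km$. We bound three kinds of cores that cannot be closed.

- By (3), the expected number of second-round queries between two cores is at most $\delta mp$.
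- An item has at most one seed as a neighbor, so a crowded item has at least $d$ non-seed neighbors in $D_j$. Given the marks, this has probability at most $\binom kd\theta^d\le(e\delta)^d$. The expected number of cores with a crowded item in their cluster is at most $mp(k+1)(e\delta)^d=O(\delta mp)$.
- For a query between two uncrowded items, the groups leave at most $(d+1)^2\le4k$ possibilities for the pair of cores whose clusters it joins. By (3), $\Gamma$ has at most $4k\delta mp$ edges in expectation. So it has at most $8\delta mp$ vertices of degree above $k$ in expectation.

Generate $P_0$ by giving each low item four independent coins. They decide whether it is marked, whether it would enter $D_j$ as a seed, whether it would be retained, and its inner color.

At most $2Q/k\le2\delta m$ items are not low. So the number of low items with three successes and a given inner color is binomial, with mean in $[(1-2\delta)M,M]$. By (2), its standard deviation is at most $\delta M$.

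Each such item fails to be a seed with probability at most $k^2p=\delta^2$. Retention is independent of the three events above, so in expectation only $O(\delta M)$ of these items are not closed cores. By Markov's inequality, each inner color has at least $(1-\sqrt\delta)M$ closed cores, except with probability $O(\sqrt\delta)$.

The expected number of new edges is at most $mk^4p^2+mpk^2\le2\delta^2Q$. This proves the bound on $P_0(\text{regular})$.

Return to the experiment with a champion, after the replacement. It chooses $x$ uniformly and forces the first three coins of $x$ to succeed. So for every regular $\omega$ and every closed core $x$ of $\omega$,
$$\Pr(x,\omega)=\frac1m\cdot\frac{P_0(\omega)}{p\delta/4}=\frac{P_0(\omega)}{3M}\ge(1-\sqrt\delta)\,\frac{P_0(\omega)}{3\,m'(x)},$$
where $m'(x)$ is the number of closed cores with the inner color of $x$.

The factor $1/(3m'(x))$ is exactly the law of the maximum in the inner game. Given $x$ and $\omega$, the kinds of the other retained cores are independent and uniform. The right-hand sides sum to $1-O(\sqrt\delta)$, which proves the Claim.

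**Step 5: the output.** If the algorithm passes, we pass in all three inner games. Suppose it names $(v,Y)$. We choose one color $j$, make an output in its inner game, and pass in the other two.

*Case 1: $v$ is in no $D_i$.* Then $v$ lies in some $U_i$, or lies in $T$ and has some color $i$. Take $j=i-1$, so that $v$ has value 0 when $\sigma=j$. The inner output is any item, with the list $Y$ restricted to the closed cores.

*Case 2: $v\in D_j$.* If $v$ is in the cluster of a retained core $y$, the inner item is $y$. Otherwise it is arbitrary. The inner list consists of the closed cores that

- belong to $Y$, or
- are within distance 2 of $v$, or
- are adjacent in $\Gamma$ to the core of $v$, if $v$ is in the cluster of a light core.

This is a union of at most $b+2$ cliques of $F'$.

Suppose the inner loss in Case 2 is 1. Then $x_j\notin Y$, the item $v$ is not within distance 2 of $x_j$, and the core of $v$, if any, is not flagged. If that core is retained, its nominal value is 0.

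By Steps 1 and 3, $v$ then has local value 0, unless it lies in the cluster of an unretained core with ticket B. When no color fails, the answers do not depend on the tickets of unretained cores. So this exception has probability at most $\delta/(1-\delta)$.

Let $\eta=3^{-(s-1)}$ and $\beta'=\beta_{s-1}(r,N',b+2)$. Let $\ell_i$ be the inner loss of color $i$, taken as 0 if that color fails. Given the data conditioned on in the Claim, our translation of queries and outputs is an $r$-round algorithm for the inner game. Hence
$$\mathbb E\ell_i\ge\eta-\beta'-O(\sqrt\delta).$$

Exclude failures and the exception above, which have total probability $O(\sqrt\delta)$. If the algorithm does not pass, then in both cases its loss when $\sigma=j$ is at least $\ell_j=\ell_0+\ell_1+\ell_2-2\eta$. Since $\sigma$ is independent and uniform, its loss averaged over $\sigma$ is at least $\frac13(\ell_0+\ell_1+\ell_2-2\eta)$. If it passes, the same bound holds with equality.

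The expected loss is therefore at least
$$\tfrac13\big(3(\eta-\beta')-2\eta\big)-O(\sqrt\delta)=3^{-s}-\beta'-O(\sqrt\delta).\qquad∎$$

### 6.4 The trade-off

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $s\ge0$, $r\ge2s+1$, $t<3$, and $0<\gamma\le3^{-s}$. Every $r$-round algorithm with $\mathcal E_n^{\mathcal A}(t)\le3^{-s}-\gamma$ satisfies*
$$q_n^{\mathcal A}+n\ge c\,\gamma^{51}\,n^{1+1/(\tau-1)}.$$

*Proof.* Let $Q=\max\{n,\lceil2q_n^{\mathcal A}/\gamma\rceil\}$, and stop the algorithm before it exceeds $Q$ queries. By Markov's inequality, its error probability is then at most $3^{-s}-\gamma/2$.

Run it in the level-$s$ game on $n$ closed items, colored as evenly as possible, with $F$ and $Y$ empty. An item of value 0 is not a $t$-approximation. With $N_0=\lfloor n/3\rfloor\ge n/5$, we obtain
$$\beta_s(r,N_0,0)\ge\gamma/2.\tag{4}$$

Let $\delta=c_0\gamma^4$ for a small constant $c_0$, and let $\lambda=240(2s+1)\delta^{-6}$. Since $s\le1/\gamma$, we have $\lambda=O(\gamma^{-25})$.

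Suppose that $(\lambda Q/n)^\tau\le Q$, and put $N_{i+1}=\delta^8N_i^3/Q^2$. The quantity $\delta^{-4}Q/N_i$ is cubed at each step, so
$$\big(48(2s+1)\delta^{-2}Q/N_s\big)^{2^{r-2s}}\le(\lambda Q/n)^\tau\le Q.$$
In particular all $N_i\ge1$ for $i\le s$. Applying Lemma 10 $s$ times and then Lemma 9 gives
$$\beta_s(r,N_0,0)\le2\delta+O(s\sqrt\delta)<\gamma/2,$$
which contradicts (4).

Hence $Q^{\tau-1}>(n/\lambda)^\tau$. As $\tau\ge2$, this gives $Q>\lambda^{-2}n^{1+1/(\tau-1)}$. Finally, $Q\le3(q_n^{\mathcal A}+n)/\gamma$. ∎

*Proof of Theorem 1.* Part (a) is Theorem 7. Part (c) follows from Theorem 8 with $\gamma=\epsilon-3^{-s-1}$ and Theorem 11 with $\gamma=3^{-s}-\epsilon$.

For (b), suppose the algorithm has $r$ rounds. Apply Theorem 11 with $s=\lfloor\log_3\frac1{2\epsilon}\rfloor$, $\gamma=\epsilon$, and $r'=\max\{r,2s+1\}$ rounds. It gives $n^{1/(\tau-1)}\le\epsilon^{-O(1)}$, and so
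$$\tau(r',s)=\Omega\big(\log n/\log\tfrac1\epsilon\big).$$
If $r'=2s+1$, then $\tau=2\cdot3^s\le1/\epsilon\le\sqrt{\log n}$, which is impossible for large $n$. Thus $r'=r$, and
$$r=\log\tau+s\log\tfrac43\ge\log\log n+\log_3\!\big(\tfrac43\big)\log\tfrac1\epsilon-\log\log\tfrac1\epsilon-O(1).$$
Part (b) follows because $\log_3\frac43>\frac14$. ∎

Our adversary spends two rounds on each slowdown, whereas Theorem 8 allows consecutive splits.

**Open Question 12.** Is the exponent in Theorem 8 also optimal for $s<r\le2s$, when the error probability is slightly above $3^{-s-1}$?
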